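# Variance Reduced Mirror Descent in an Unknown Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Zhang and Cheng proved that variance reduction accelerates adaptive mirror descent on nonsmooth nonconvex finite sums. Their factor $n^{2/3}$ can be lowered to $\sqrt n$, which is optimal in the Euclidean worst case. These bounds depend on the Euclidean smoothness constant, so they show no gain from adapting the proximal function. We give an algorithm that learns its proximal function and attains the $\sqrt n$ rate in the best norm, quadratic or not, without being told that norm. Given a family of norms whose duals have martingale type constant at most $\tau$, its output is $\epsilon$-stationary in expectation in every norm of the family in which the components are smooth. The leading term of its complexity is $\tau\sqrt n\,\Delta_F/\epsilon$ times one logarithm. The additive term is polynomial in the dimension and the entropy of the family, and otherwise polylogarithmic in the conditioning. Under the P-L condition, the Euclidean condition number is replaced by that of the best norm.

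## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).$$

The components $f_i$ are smooth and may be nonconvex, and $h$ is proper, closed and convex. Accuracy $\epsilon$ refers to a squared gradient norm, and $\Delta_F$ is the initial optimality gap.

Li et al. (2020) combined SVRG with mirror steps whose proximal functions change over time. With the best mini-batch size, the finite-sum branch of their main theorem gives complexity $O(n+n^{2/3}L\Delta_F/\epsilon)$ for their method, SVRAMD. Here $L$ is the Euclidean smoothness constant.

Methods based on the SARAH estimator (Nguyen et al., 2017) need only $O(n+\sqrt nL\Delta_F/\epsilon)$ calls. They include SPIDER (Fang et al., 2018), PAGE (Li et al., 2021), and the proximal methods Prox-SpiderBoost (Wang et al., 2019) and ProxSARAH (Pham et al., 2020). Peng et al. (2026) proved a matching lower bound for randomized algorithms and individually smooth components in high dimension.

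The dimension-free Euclidean problem is therefore settled. However, mirror descent is meant for problems that are much smoother in some other norm, and adaptive methods are meant for problems in which that norm is unknown. This suggests the following question. *Can one variance reduced method converge as fast as if it had been given the best norm in advance?* We show that it can, up to one logarithmic factor and an additive term.

Our contributions are as follows.

1. We give an algorithm that competes simultaneously with all norms in a given family (Theorem 1). Its leading term is $O(\tau\sqrt n\,\Delta_F\ell/\epsilon)$, where $\ell$ is a logarithm of the problem parameters. The family may consist of the $\ell_p$ or Schatten norms in unknown linear coordinates, or of all norms with a given $\tau$ (Corollary 1).
2. Under the P-L condition we obtain linear convergence governed by the condition number in the best norm (Theorem 2). Neither the norm nor that condition number needs to be known.
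3. Our main tool converts any observed failure of smoothness into a vector that is long in the current dual norm and short in every correct one (Lemma 2). It needs no convexity, and it loses a logarithm rather than a power of the dimension.

## 2 Additional Related Work

### 2.1 Learning a Preconditioner

Multidimensional backtracking (Kunstner et al., 2023) comes within a factor $\sqrt{2d}$ of the best diagonal preconditioner on deterministic strongly convex problems. Online scaled gradient methods (Gao et al., 2024) learn a matrix step size by regret minimization, and Zhang et al. (2026) extend them to SGD and SVRG. The comparators in these works are matrices, that is, quadratic proximal functions. We take from them the idea of using failed tests and online learning to search for a geometry. Example 1 shows that quadratic comparators can lose a factor $d$.

### 2.2 Variance Reduction with Adaptive or Non-Euclidean Steps

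Sadiev et al. (2022) analyze preconditioned SARAH and SVRG, and note that their guarantees are no better than those of the unscaled methods. Li, Karagulyan and Richtárik (2023) obtain gains from matrix step sizes when the smoothness matrices are known. Luo et al. (2026) analyze variance reduced estimators with a given mirror map. Parameter-free methods (Kavis et al., 2022; Marumo and Takeda, 2026) adapt to scalar constants in a fixed norm. We know of no earlier $\sqrt n$ bound in an unknown general norm.

## 3 Problem Setup and Notations

### 3.1 Notations

Let $F^*=\inf F>-\infty$ and $\Delta_F=F(x_1)-F^*$, where $x_1\in\operatorname{dom}h$ is the initial point. Candidate norms are written $\|\cdot\|_\theta$, with duals $\|\cdot\|_{\theta,*}$. The Bregman divergence of $\psi$ is $B_\psi$. Minimum and maximum are denoted by $\wedge$ and $\vee$. The letter $C$ stands for absolute constants that may change from line to line.

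### 3.2 Assumptions and Definitions for Nonconvex Nonsmooth Analysis

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$ in $\|\cdot\|_2$.

**Assumption 2.** There is $G\ge0$ such that $f_i(z)\ge f_i(x)-G(1+\|z-x\|_2)$ for all $i$, all $z$, and all $x$ with $F(x)\le F(x_1)$.

Both $L$ and $G$ enter Theorem 1 only through logarithms. Assumption 2 holds in two common cases.

- If all $f_i$ and $h$ are nonnegative, take $G=nF(x_1)$. This allows constraints.
- Suppose the stochastic gradients have variance at most $\sigma^2$, as in Li et al. (2020), and $h$ is $L_h$-Lipschitz, as for $\ell_1$ regularization. Then $f_i-f$ is $\sqrt n\sigma$-Lipschitz, so $G=\Delta_F+L_h+\sqrt n\sigma$ works.

A norm is *$\tau$-regular* if its dual satisfies

$$\mathbb E\Big\|\sum_jX_j\Big\|_*^2\le\tau^2\sum_j\mathbb E\|X_j\|_*^2$$

for all finite martingale difference sequences. Quadratic norms have $\tau=1$. The $\ell_p$ and Schatten-$p$ norms with $1<p\le2$ have $\tau=(p-1)^{-1/2}$, and the $\ell_1$ and nuclear norms have $\tau=O(\sqrt{\log 2d})$ (Juditsky and Nemirovski, 2008). Every norm is $\sqrt d$-regular by John's ellipsoid theorem. Regularity is preserved by linear changes of coordinates.

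**Assumption 3.** The algorithm is given a list $\mathcal N$ of $M\ge3$ norms, with repetitions allowed. Each is $\tau$-regular and satisfies $\|\cdot\|_\theta^2\ge\lambda\|\cdot\|_2^2$, where $\lambda>0$. The list contains $\|\cdot\|_{\theta_0}=\sqrt L\|\cdot\|_2$.

**Definition 1.** A norm $\theta$ is *admissible* if

$$\|\nabla f_i(x)-\nabla f_i(y)\|_{\theta,*}\le\|x-y\|_\theta\qquad\text{for all }i,x,y.$$

The stationarity of $x$ in this norm is $S_\theta(x)=\inf\{\|g\|_{\theta,*}^2:g\in\nabla f(x)+\partial h(x)\}$.

The smoothness constant is absorbed into the norm. The norm $\theta_0$ is admissible, and the algorithm is not told which others are. The quantity $S_\theta$ controls the generalized gradient of Li et al. (2020) for all proximal functions and step sizes at once.

**Lemma 1.** Let $\psi$ be differentiable and $m$-strongly convex in $\|\cdot\|_\theta$, and let $\alpha>0$. Put $x^+=\arg\min_y\{\alpha\langle\nabla f(x),y\rangle+\alpha h(y)+B_\psi(y,x)\}$ and $g_X=(x-x^+)/\alpha$. Then $\|g_X\|_\theta^2\le S_\theta(x)/m^2$.

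**Proof.** Let $g\in\nabla f(x)+\partial h(x)$. Optimality of $x^+$ and monotonicity of $\partial h$ give

$$m\|x-x^+\|_\theta^2\le\langle\nabla\psi(x)-\nabla\psi(x^+),x-x^+\rangle\le\alpha\langle g,x-x^+\rangle.\qquad\square$$

### 3.3 Assumptions and Definitions for the P-L Condition

**Definition 2.** $F$ satisfies the P-L condition in the norm $\theta$ with constant $\kappa\ge1$ if $F(x)-F^*\le\kappa S_\theta(x)$ for all $x\in\operatorname{dom}h$.

By Lemma 1, the generalized P-L condition of Li et al. (2020) implies this condition for $\theta_0$, with $\kappa=1\vee L/(2m^2\mu)$.

### 3.4 Comparison Measure

One oracle call returns $(f_i(x),\nabla f_i(x))$ for a chosen $i$ and $x\in\mathbb R^d$. This is the oracle in the lower bound of Peng et al. (2026). Unlike SVRAMD, our method uses the function value. We count oracle calls only.

Let $\chi=L/\lambda$. Table 1 converts the Euclidean guarantees by the inequality $S_\theta\le\chi S_{\theta_0}$.

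**Table 1.** Leading terms for an unknown admissible norm $\theta$, shown for $h=0$. Additive terms are omitted, as is the logarithmic number of halvings in the last column.

| Algorithm | $\mathbb E S_\theta\le\epsilon$ | P-L condition in $\theta$ |
|---|---|---|
| SVRAMD (Li et al., 2020) | $\chi\,n^{2/3}\Delta_F/\epsilon$ | $\chi\,n^{2/3}\kappa$ |
| PAGE (Li et al., 2021) | $\chi\sqrt n\,\Delta_F/\epsilon$ | $\chi\sqrt n\,\kappa$ |
| **Algorithm 2** | $\ell\,\tau\sqrt n\,\Delta_F/\epsilon$ | $\ell\,\tau\sqrt n\,\kappa$ |

## 4 Algorithm and Convergence

We first show that the methods in the first two rows of Table 1 must pay a power of $\chi$. We then present the algorithm and its guarantees.

### 4.1 The Existing Algorithms in an Unknown Norm

Suppose all components are equal. The SVRG and SARAH estimators are then exact, so the iterates of PAGE are deterministic functions of past gradients. The same is true of SVRAMD with any proximal functions computed from past gradients and iterates, including those of AdaGrad and RMSProp.

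**Proposition 1.** There is an absolute constant $C_0$ with the following property. Let $T\ge2$, $d=2$ and $h=0$, and fix a deterministic method that uses only gradients. There are a function $f$ with $|f|\le3$ and an admissible quadratic norm with $C_0\|\cdot\|_2^2\le\|\cdot\|_\theta^2\le4C_0T^6\|\cdot\|_2^2$ such that the first $T$ iterates all have $S_\theta\ge1/(2C_0)$.

**Remark.** The proof is in Appendix A. These methods thus need $\Omega(\chi^{1/6})$ steps even when $n$, $d$ and $\Delta_F/\epsilon$ are constants. On the same instances, Corollary 1(a) below needs only $(\log\chi)^{O(1)}$ calls.

### 4.2 The Variance Reduced Algorithm with a Learned Norm

Let $c_0,c_1$ be large absolute constants, and set

$$P=c_0+n+d+L+G+\lambda^{-1}+\epsilon+\epsilon^{-1}+\log\log M,\qquad\ell=\log P,$$

$$\Theta=c_1\ell,\qquad D=11d\ell,\qquad N=\lceil D\log M\rceil,\qquad Q=\lceil800d^2\ell+\log\log M\rceil,$$

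$$r^2=\frac{\epsilon}{486\,\Theta},\qquad K=\lceil\sqrt n/\tau\rceil,\qquad b=\lceil16\tau^2K\rceil.$$

The constant $c_1\ge4$ is fixed in Appendix B. Then $c_0$ is chosen so large that $\Theta\le P$, $Q\le P^3$, and $P,Q$ exceed the absolute constants required in the proofs. The constants $C$ do not depend on $c_0$ or $c_1$.

The algorithm maintains a matrix $H\succeq\lambda I$ and weights $\omega_\theta\ge0$, with normalized weights $\pi_\theta=\omega_\theta/\sum_{\theta'}\omega_{\theta'}$. The *working norm* $\|\cdot\|$ is defined through its dual,

$$\|z\|_*^2=z^\top H^{-1}z+\frac1\Theta\sum_{\theta\in\mathcal N}\pi_\theta\|z\|_{\theta,*}^2.\tag{1}$$

It is $\tau$-regular, since the defining inequality can be summed. It also satisfies $\|q\|^2\ge\frac\lambda2\|q\|_2^2$.

When $\|y-x\|\le\rho_0$, we say that component $i$ *passes the test* $(x,y,\rho_0)$ if

$$\|\nabla f_i(y)-\nabla f_i(x)\|_*\le\rho_0\quad\text{and}\quad|f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle|\le\rho_0^2.$$

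Algorithm 1 is one epoch of the SARAH estimator with truncated steps, as in SPIDER. Its mirror step uses the adaptive proximal function $\psi(y)=\frac12\|y-y_k\|^2$.

**Algorithm 1: one epoch from $x$**

1. Set $y_0=x$ and $v_0=\nabla f(x)$.
2. For $k=0,\dots,K-1$:
   - Choose $\hat y\in\arg\min_y\{\langle v_k,y\rangle+h(y)+\frac52\|y-y_k\|^2\}$.
   - If $\|\hat y-y_k\|\le r$, set $y_{k+1}=\hat y$. Take $g_h\in\partial h(\hat y)$ from the optimality condition, call the epoch *short*, and leave the loop.
   - Otherwise set $y_{k+1}=y_k+r(\hat y-y_k)/\|\hat y-y_k\|$.
   - If $k+1<K$, draw $b$ independent uniform indices and set $v_{k+1}=v_k+\frac1b\sum_i\delta_{ik}$, summing over the draws. Here $\delta_{ik}=\nabla f_i(y_{k+1})-\nabla f_i(y_k)$ if $i$ passes $(y_k,y_{k+1},r)$, and $\delta_{ik}=0$ otherwise.
3. Let $y$ be the last point. Draw $4K$ fresh independent uniform indices, and test each on $(y_k,y_{k+1},r)$ for every step taken. Test all $n$ components on $(y_0,y,Kr)$.
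4. Return the first outcome that applies:
   - **Violation**, if a test in line 3 failed.
   - **Candidate** $(y,g)$, if the epoch is short and $g=\nabla f(y)+g_h$ has $\|g\|_*\le9r$.
   - **Descent**, if $F(y)\le F(x)-Kr^2$.
   - **Nothing**, otherwise.

A violation is handled by the following lemma, proved in Appendix B.

**Lemma 2 (certificate).** Suppose an epoch started at a point with $F(x)\le F(x_1)$ returns a violation, and $\|\cdot\|^2\le D\Theta\|\cdot\|_{\theta_0}^2$. A randomized procedure using $O(Q^{19})$ calls returns a vector $w$ with these properties.

- **(i)** Always, $\|w\|_*=2$ and $\|w\|_{\theta_0,*}^2\le\Theta$.
- **(ii)** With probability at least $1-P^{-4}/\log M$, the bound $\|w\|_{\theta,*}^2\le\Theta$ holds simultaneously for all admissible $\theta$ with $\|\cdot\|^2\le D\Theta\|\cdot\|_\theta^2$.

A single gradient difference cannot provide such a vector. For example, $f(s,t)=st$ is smooth in the norm $(cs^2+t^2/c)^{1/2}$ for every $c>0$, and no nonzero vector is bounded in all the dual norms. Assumption 2 prevents such a saddle from persisting at all scales. The procedure exploits this by probing the failing component over a range of scales.

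**Algorithm 2: mirror descent with a learned norm**

1. Set $x=x_1$, $H=\lambda I$, and $\omega_\theta=1$ for all $\theta\in\mathcal N$.
2. Until $N$ candidates have been recorded, run Algorithm 1 from $x$ in the norm (1), and act on its outcome.
   - **Descent:** set $x\leftarrow y$.
   - **Candidate:** record $y$, and multiply each $\omega_\theta$ by $1+6\|g\|_{\theta,*}^2/(D\epsilon)$.
   - **Violation:** obtain $w$ from Lemma 2. Set $\omega_\theta=0$ whenever $\|w\|_{\theta,*}^2>\Theta$. If $w^\top H^{-1}w\ge1$, also set $H\leftarrow H+ww^\top$.
3. Return a uniformly random recorded point $\hat x$.

The candidate update is the multiplicative rule of Cesa-Bianchi et al. (2007). It gives more weight to the norms in which the recorded point is still far from stationary.

### 4.3 Nonconvex Nonsmooth Convergence

**Theorem 1.** Under Assumptions 1–3, the output of Algorithm 2 satisfies

$$\mathbb E\,S_\theta(\hat x)\le\epsilon\qquad\text{for every admissible }\theta\in\mathcal N.$$

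The expected number of oracle calls is

$$O\Big((n\wedge\tau\sqrt n)\,\frac{\Delta_F\,\ell}{\epsilon}+R\Big),\qquad R=(n+Q^{19})\,d\ell\log M.$$

**Remarks.** The proof is in Appendix C. If an admissible norm were known, the recursive estimator in that norm would cost $O(n+\tau\sqrt n\Delta_F/\epsilon)$. Theorem 1 matches this leading term up to $\ell$, and it does so for all admissible norms in one run. By Lemma 1, the output also has a small generalized gradient for every proximal function that is strongly convex in one of these norms. The term $R$ depends on $\epsilon$ only polylogarithmically.

**Corollary 1.** Suppose Assumptions 1 and 2 hold. Consider norms with $\lambda\|\cdot\|_2^2\le\|\cdot\|_\theta^2\le L\|\cdot\|_2^2$. The conclusion of Theorem 1 is attainable for each of the following infinite families of such norms, with $\log\log M$ omitted from the definition of $\ell$.

- **(a)** All norms $x\mapsto\|Ax\|_\circ$, where $\|\cdot\|_\circ$ is a fixed $\tau$-regular norm and $A$ is an unknown invertible matrix. Here $R=O(nd^3\ell^2+(d\ell)^C)$.
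- **(b)** All $\tau$-regular norms. Here $R=O((n+(d\ell)^C)\,d\ell\,(C\chi)^d)$. Taking $\tau=\sqrt d$ covers every norm in the stated range.

**Example 1.** Let $f_i(x)=\phi_i(\langle s_i,x\rangle)$ with $\sup|\phi_i''|=1$, $s_i\in\{\pm1\}^d$ and $\frac1n\sum_is_is_i^\top=I$. The $\ell_1$ norm is admissible. Corollary 1(a) therefore gives stationarity in $\|\cdot\|_\infty$ with leading term $O(\sqrt{n\log2d}\,\Delta_F\ell/\epsilon)$, even if the problem is presented in unknown linear coordinates.

An admissible quadratic norm $(x^\top Vx)^{1/2}$ must satisfy $s_i^\top V^{-1}s_i\le1$ for all $i$. Hence $\operatorname{tr}V^{-1}\le1$ and $\max_jV_{jj}\ge d$. The best constant in $\|g\|_\infty^2\le c\,g^\top V^{-1}g$ is $c=\max_jV_{jj}$. A guarantee in any admissible quadratic norm thus loses a factor $d$ when converted to this criterion.

### 4.4 Convergence under the P-L Condition

Let $\bar\Delta\ge\Delta_F$ and $x^{(0)}=x_1$. In stage $s=1,2,\dots$, run Algorithm 2 from $x^{(s-1)}$ with accuracy $\epsilon_s=2^{-s}\bar\Delta$. Let $x^{(s)}$ be whichever of its output and $x^{(s-1)}$ has the smaller objective value.

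**Theorem 2.** Suppose Assumptions 1–3 hold, and $F$ satisfies the P-L condition with constant $\kappa$ in some admissible $\theta\in\mathcal N$. Let $0<\epsilon<\bar\Delta$ and $s=\lceil\log_2(\kappa\bar\Delta/\epsilon)\rceil$. Then $\mathbb EF(x^{(s)})-F^*\le\epsilon$, and the expected number of calls is

$$O\Big(\big((n\wedge\tau\sqrt n)\,\kappa\ell+R\big)\log\frac{2\kappa\bar\Delta}{\epsilon}\Big).$$

Here $\ell$ and $R$ are computed with $\bar\Delta+\kappa/\epsilon$ in place of $\epsilon+\epsilon^{-1}$. The same holds for the families of Corollary 1.

**Remarks.** The proof is in Appendix D. The method uses neither $\theta$ nor $\kappa$, so the bound holds for the best admissible norm. The optimal Euclidean rate has $\sqrt n$ times the Euclidean condition number, which can be as large as $\chi\kappa$. There is no conflict with Peng et al. (2026), because their lower bound lets the dimension grow and $R$ depends on the dimension.

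## 5 Conclusions

Variance reduced mirror descent can learn a general norm at the price of one logarithm in the leading term. The result has several limits.

- It concerns oracle complexity. Evaluating (1) takes time proportional to $M$, and the polynomial in $R$ has a large degree that we have not optimized.
- It uses function values and Assumption 2.
- It improves the finite-sum branch of the theorem of Li et al. (2020). Their branch for $n>\sigma^2/\epsilon$ is not treated.
- If the Euclidean norm is already the best one, the known optimal methods avoid both $\ell$ and $R$.

We do not know whether the factor $\ell$ is necessary.

# Appendix

## A The Lower Bound for the Existing Algorithms

**Proof of Proposition 1.** We use a constant-gradient resisting oracle, as in Chewi et al. (2022). Answer every query with $e_1$, and let $x_1,\dots,x_T$ be the resulting points.

These points determine at most $T^2/2$ lines. The directions within angle $1/(2T^2)$ of one of the lines have total measure at most $1/2<\pi/4$, modulo $\pi$. Hence some unit vector $v$ with $\langle v,e_1\rangle\ge1/\sqrt2$ avoids all these directions. In coordinates $(s,t)$ along $(v,v^\perp)$, any two of the points satisfy $|s-s'|\le2T^2|t-t'|$.

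Put $\delta=1/(2T^3)$. Sort the points by $t$, and split them into groups at gaps larger than $\delta$. Each group has $t$-diameter at most $T\delta$ and $s$-diameter at most $1$. For each group choose a member $\bar x=(\bar s,\bar t)$ and form

$$\langle e_1,x-\bar x\rangle\,\phi(s-\bar s)\,\eta(t).$$

Here $\phi$ is a fixed smooth cutoff equal to $1$ near $[-1,1]$ and supported in $[-2,2]$. The cutoff $\eta$ equals $1$ near the $t$-interval of the group, is supported within $\delta/3$ of it, and satisfies $|\eta^{(j)}|\le C\delta^{-j}$ for $j\le2$. Both take values in $[0,1]$.

Let $f$ be the sum of these functions, whose supports are disjoint. Then $|f|\le3$ and $\nabla f(x_j)=e_1$ for all $j$. Also $|f_{ss}|\le C$, $|f_{st}|\le C/\delta$ and $|f_{tt}|\le C/\delta^2$. The norm with square $C_0(s^2+t^2/\delta^2)$ is therefore admissible for a suitable $C_0$. In this norm $S_\theta(x_j)\ge\langle v,e_1\rangle^2/C_0\ge1/(2C_0)$. $\square$

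## B Construction of the Certificate

The working norm and the failing component $f_i$ are fixed throughout this appendix. The plan is to find a signed combination of smoothed Hessians that has total weight $O(\ell)$, is nearly positive semidefinite, and is large in some direction.

The logarithm comes from integrating the heat semigroup over time, as in semigroup proofs of Schauder and Zygmund estimates (Lunardi and Röckner, 2021). Derivatives are estimated by Gaussian smoothing (Nesterov and Spokoiny, 2017).

### B.1 Auxiliary Lemmas

**Normalization.** For a pair $x\ne y$, let $\rho=\|y-x\|$ and define its *level*

$$\gamma=\frac{\|\nabla f_i(y)-\nabla f_i(x)\|_*}{\rho}\vee\frac{|f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle|}{\rho^2}.$$

Every pair has $\gamma\le2L/\lambda\le P^3$. Fix a pair with $\gamma>1$, and put

$$a=\frac{y-x}{\rho},\qquad u(z)=\frac{f_i(x+\rho z)-f_i(x)-\rho\langle\nabla f_i(x),z\rangle}{\gamma\rho^2}.$$

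Then $u(0)=0$, $\nabla u(0)=0$, $\|a\|=1$ and $|u(a)|\vee\|\nabla u(a)\|_*=1$. For every admissible $\theta$,

$$|u(z+q)-u(z)-\langle\nabla u(z),q\rangle|\le\tfrac12\|q\|_\theta^2.\tag{2}$$

In this subsection we assume that a number $\Gamma\in[2,P^C]$ is known such that

$$u(z)\ge-\Gamma(1+\|z\|)\qquad\text{for all }z.\tag{3}$$

This is verified in B.2. By John's theorem, we may use linear coordinates whose Euclidean norm $|\cdot|$ satisfies $\|q\|\le|q|\le\sqrt d\,\|q\|$. All matrices in B.1 refer to these coordinates, and gradients transform as linear functionals. Set

$$t_0=Q^{-6},\qquad t_1=\Gamma^2Q^6,\qquad\beta=24\log Q,\qquad p=5\ell+\log\log M\le Q.$$

Define a vector $a'$ with $\|a'\|=1$ and a linear functional $\Lambda$ as follows.

- If $|u(a)|=1$, let $a'=a$ and $\Lambda v=u(a)\,[v(a)-v(0)-\partial_av(0)]$.
- Otherwise choose $a'$ with $\partial_{a'}u(a)=1$, and let $\Lambda v=\partial_{a'}v(a)-\partial_{a'}v(0)$.

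In both cases $\Lambda u=1$. For smooth $v$, Taylor's formula gives

$$\Lambda v=\int_0^1\varpi(s)\,\partial_a\partial_{a'}v(sa)\,ds,\qquad|\varpi|\le1.\tag{4}$$

**Truncation.** For $c\in\{0,a\}$ let $T_c(z)=u(c)+\langle\nabla u(c),z-c\rangle$, so that $T_0=0$. Let $c(z)$ be the point of $\{0,a\}$ nearest to $z$ in $\|\cdot\|$, with ties resolved to $0$. Call $z$ *steep* if

$$|u(z)-T_{c(z)}(z)|>Q\big(\|z-c(z)\|^2+t_0\big).$$

Let $\tilde u(z)=T_{c(z)}(z)$ at steep points, and $\tilde u(z)=u(z)$ elsewhere. The function $\tilde u$ also satisfies (3). Moreover,

$$|\tilde u(z)-T_c(z)|\le2Q(\|z-c\|^2+t_0)\qquad\text{for both }c\in\{0,a\}.\tag{5}$$

This is immediate when $c=c(z)$. Otherwise $\|z-c\|\ge\frac12\vee\|z-c(z)\|$, and $|T_a(z)-T_0(z)|\le1+\|z-c\|\le6\|z-c\|^2$, which gives (5).

**Smoothing.** Define

$$\Sigma_0=aa^\top+a'a'^\top+I/d,\qquad\mathcal C=\{\Sigma_0+V:V\succeq0,\ \operatorname{tr}V\le Q\}.$$

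Every $\Sigma\in\mathcal C$ satisfies $\operatorname{tr}\Sigma\le2Q$, $\Sigma^{-1}\preceq dI$, $|\Sigma^{-1/2}a|\le1$ and $|\Sigma^{-1/2}a'|\le1$. For a standard Gaussian vector $\xi$ with density $\varphi$, put

$$Z=c+\sqrt t\,\Sigma^{1/2}\xi,\qquad U_t(c)=\mathbb E\,\tilde u(Z).$$

Since $\tilde u$ is measurable with quadratic growth, $U$ is smooth for $t>0$, and $\partial_tU_t=\frac12\langle\Sigma,\nabla^2U_t\rangle$.

We use two kinds of pairs $(t,c)$.

- For $t_0\le t<1$, we take $c\in\{0,a\}$ and set $Y=(\tilde u(Z)-T_c(Z))/t$.
- For $t\ge1$, we take $c$ in the segment $[0,a]$ and set $Y=\tilde u(Z)/t$.

In both cases (5) gives $|Y|\le6Q(1+\xi^\top\Sigma\xi)$. Hence

$$\|Y\|_{L^s}\le CQ^2s\qquad(s\ge1).\tag{6}$$

For directions $q_1,\dots,q_k$, write $\bar q_j=\Sigma^{-1/2}q_j$ and $W_{q_1,\dots,q_k}=(-1)^k(\partial_{\bar q_1}\cdots\partial_{\bar q_k}\varphi)(\xi)/\varphi(\xi)$. For $k\le4$ this is a sum of at most ten signed products of factors $\langle\bar q_j,\xi\rangle$ and $\langle\bar q_j,\bar q_l\rangle$. Therefore

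$$\|W_{q_1,\dots,q_k}\|_{L^s}\le Cs^2\prod_j|\bar q_j|.\tag{7}$$

Differentiating the Gaussian density, and using that affine functions have no derivatives of order $k\ge2$, we get

$$t^{k/2-1}\,\partial_{q_1}\cdots\partial_{q_k}U_t(c)=\mathbb E[Y\,W_{q_1,\dots,q_k}]\qquad(k\ge2).\tag{8}$$

Finally, with $\Lambda$ acting entrywise, define the symmetric matrix

$$A(\Sigma)=-\frac12\int_{t_0}^{t_1}\Lambda(\nabla^2U_t)\,dt+\frac{\beta}{2t_1}\int_1^{t_1}\!\!\int_0^1\nabla^2U_t(sa)\,ds\,dt.\tag{9}$$

**Lemma 3.** For every $\Sigma\in\mathcal C$, $\langle\Sigma,A(\Sigma)\rangle\ge1-C/Q$.

**Proof.** The heat equation gives

$$\langle\Sigma,A(\Sigma)\rangle=\Lambda U_{t_0}-\Lambda U_{t_1}+\frac\beta{t_1}\int_0^1\big(U_{t_1}(sa)-U_1(sa)\big)\,ds.$$

At $t=t_0$ and $c\in\{0,a\}$ we have $U_{t_0}(c)-u(c)=t_0\mathbb EY$ and $\partial_{a'}U_{t_0}(c)-\partial_{a'}u(c)=\sqrt{t_0}\,\mathbb E[YW_{a'}]$. By (6), $|\Lambda U_{t_0}-1|\le CQ^2\sqrt{t_0}=C/Q$. Also $\beta|U_1(sa)|/t_1\le C\beta Q^2/t_1\le C/Q$.

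Now let $t=t_1$, $c=sa$ and $W=W_{a,a'}$. The variable $W$ is a centered product of two Gaussians of variance at most one. Thus $\Pr(|W|>\beta)\le4e^{-(\beta-1)/2}\le CQ^{-12}$. By (6)–(8) and Hölder's inequality,

$$|\partial_a\partial_{a'}U_{t_1}(c)|\le\beta\,\mathbb E|Y|+\|Y\|_{L^2}\|W\|_{L^4}\Pr(|W|>\beta)^{1/4}\le\beta\,\mathbb E|Y|+C/Q.$$

The lower bound (3) for $\tilde u$ controls the negative part of $Y$, so

$$\mathbb E|Y|\le\mathbb EY+\frac{2\Gamma(2+\sqrt{2Qt_1})}{t_1}\le\frac{U_{t_1}(c)}{t_1}+CQ^{-5/2}.$$

By (4), $\Lambda U_{t_1}\le\frac\beta{t_1}\int_0^1U_{t_1}(sa)\,ds+C/Q$. Substituting the three estimates proves the lemma. $\square$

**An unbiased estimator.** Expand $\Lambda$ in (9) by its definition when $t<1$, and by (4) when $t\ge1$. This gives a representation

$$A(\Sigma)=\int\pm\,t^{|\mathbf a|/2}\,\partial_{\mathbf a}\nabla^2U_t(c)\;d\nu(t,c,\pm,\mathbf a).$$

Here $\mathbf a$ is one of the lists $\emptyset$, $(a')$, $(a,a')$, and $|\mathbf a|$ is its length. The measure $\nu$ is positive, explicit and independent of $\Sigma$. It is supported on the two kinds of pairs $(t,c)$ above. Its total mass satisfies

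$$|\nu|\le\int_0^1(1+t^{-1/2})\,dt+\tfrac12\log t_1+\tfrac\beta2\le C\ell.$$

Draw $(t,c,\pm,\mathbf a)$ from $\nu/|\nu|$, and draw $\xi$ independently. By (8), the symmetric matrix with entries

$$\hat A_{kl}=\pm|\nu|\,Y\,W_{\mathbf a,e_k,e_l}$$

has mean $A(\Sigma)$. Computing it takes one evaluation of $u$, at $Z$. Let $\alpha(\Sigma)$ be the probability that this $Z$ is steep.

The next lemma shows that truncation does little harm when steep points are rare, however large $u$ is at those points.

**Lemma 4.** For every $\Sigma\in\mathcal C$, every admissible $\theta$ and every $q$,

$$|q^\top A(\Sigma)q|\le C\ell\big(\|q\|_\theta^2+dQ^2\alpha(\Sigma)^{1/4}|q|^2\big).$$

**Proof.** By homogeneity assume $|\bar q|=1$, so that $1\le d|q|^2$. Put $\mu=\|q\|_\theta^2$. Fix $(t,c,\mathbf a)$ and let $W=W_{\mathbf a,q,q}$.

Write $\xi=\xi_\perp+\zeta\bar q$ with $\xi_\perp\perp\bar q$, and condition on $\xi_\perp$. As $\zeta$ varies, $Z$ moves along a line with velocity $\sqrt t\,q$. Until (10), expectations and $L^s$ norms are taken over $\zeta$ only. Let $\alpha$ be the conditional probability that $Z$ is steep.

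By (2), there is an affine function $X$ of $\zeta$ such that $|Y-X|\le\mu\zeta^2/2$ whenever $Z$ is not steep. Note that $\|\mu\zeta^2/2\|_{L^2}\le\mu$ and $\|X\|_{L^4}\le3^{1/4}\|X\|_{L^2}$. Two integrations by parts in $\zeta$ give $\mathbb E[XW]=0$.

Suppose first that $\alpha\le1/48$. Splitting according to whether $Z$ is steep gives

$$\|X\|_{L^2}\le\|Y\|_{L^2}+\mu+(3\alpha)^{1/4}\|X\|_{L^2}.$$

Hence $\|X\|_{L^2}\le2(\|Y\|_{L^2}+\mu)$. The same splitting applied to $\mathbb E[(Y-X)W]$ yields

$$|\mathbb E[YW]|\le\big(\mu+\alpha^{1/4}\|Y-X\|_{L^2}\big)\|W\|_{L^4}.$$

It follows that

$$|\mathbb E[YW]|\le3\big(\mu+\alpha^{1/4}\|Y\|_{L^2}\big)\|W\|_{L^4}.\tag{10}$$

If $\alpha>1/48$, then (10) follows from Cauchy–Schwarz, because $3\alpha^{1/4}>1$.

Average (10) over $\xi_\perp$, using Hölder's inequality with exponents $4,2,4$ together with (6) and (7). This gives $|\mathbb E[YW]|\le C(\mu+Q^2\Pr(Z\text{ steep})^{1/4})$ for the fixed $(t,c,\mathbf a)$. Integrating against $\nu$ and applying Jensen's inequality completes the proof. $\square$

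**Lemma 5.** There is a procedure that evaluates $u$ at $J=Q^{18}$ points and has the following property with probability at least $1-4e^{-p}$. Either one of the points is steep, or the procedure returns $w_0$ with $\|w_0\|_*\ge1$ and

$$\langle w_0,q\rangle^2\le C\ell\|q\|_\theta^2+\frac{9d}{Q}\|q\|^2\qquad\text{for all }q\text{ and all admissible }\theta.\tag{11}$$

**Proof.** Start from $\Sigma_1=\Sigma_0$. For $j=1,\dots,J$, draw the estimator $\hat A_j$ of $A(\Sigma_j)$. Let $\Sigma_{j+1}$ be the Frobenius projection of $\Sigma_j-Q^{-14}\hat A_j$ onto $\mathcal C$. Put $\bar A=\frac1J\sum_j\hat A_j$.

*Concentration.* By (6) and (7), each entry of $\hat A_j$ has conditional $L^{2p}$ norm at most $C\ell dQ^2p^3\le CQ^6/d$. So $\|\hat A_j\|_F$ has $L^{2p}$ norm at most $CQ^6$.

For real martingale differences and $p\ge2$, Burkholder's inequality (1973) gives $\|\sum_{j\le J}X_j\|_{L^p}\le Cp\sqrt J\max_j\|X_j\|_{L^p}$. We apply it entrywise, and use Markov's inequality in the form $\Pr(|X|>e\|X\|_{L^p})\le e^{-p}$. Recall that $\|\Sigma_j\|_F\le2Q$ and $p\le Q$. Outside an event of probability $3e^{-p}$ we obtain

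$$\Big\|\bar A-\frac1J\sum_jA(\Sigma_j)\Big\|_F\le\frac C{Q^2},\qquad\Big|\frac1J\sum_j\langle\Sigma_j,\hat A_j-A(\Sigma_j)\rangle\Big|\le\frac CQ,\qquad\frac1J\sum_j\|\hat A_j\|_F^2\le CQ^{12}.$$

Since $(1-\alpha)e^\alpha\le1$, the process

$$\mathbf 1\{\text{none of the first }j\text{ points is steep}\}\exp\Big(\sum_{l\le j}\alpha(\Sigma_l)\Big)$$

is a supermartingale. So, outside a further event of probability $e^{-p}$, either a steep point is seen or $\sum_j\alpha(\Sigma_j)\le p$. None of these events depends on $\theta$. Assume from now on that none of the four exceptional events occurs and that no steep point is seen.

*Upper bound on $\bar A$.* By Lemma 4 and concavity, for all $q$ and all admissible $\theta$,

$$q^\top\bar Aq\le C\ell\|q\|_\theta^2+C\big(\ell dQ^2(p/J)^{1/4}+Q^{-2}\big)|q|^2\le C\ell\|q\|_\theta^2+\frac{|q|^2}{Q}.\tag{12}$$

The last step uses $\ell dQ^2(p/J)^{1/4}\le Q^{-5/4}$.

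*Lower bound on $\bar A$.* The set $\mathcal C$ has Frobenius diameter at most $2Q$. The regret bound for projected online gradient descent (Zinkevich, 2003) gives

$$\frac1J\sum_j\langle\Sigma_j,\hat A_j\rangle-\min_{\Sigma\in\mathcal C}\langle\Sigma,\bar A\rangle\le\frac{(2Q)^2}{2Q^{-14}J}+\frac{Q^{-14}}{2J}\sum_j\|\hat A_j\|_F^2\le\frac C{Q^2}.$$

By Lemma 3 and the concentration bounds, the minimum is at least $1-C/Q\ge1/2$. With $\vartheta=\langle\Sigma_0,\bar A\rangle$, this says

$$\vartheta+Q\,(0\wedge\lambda_{\min}(\bar A))\ge\tfrac12.$$

Hence $\vartheta\ge1/2$ and $A'=\bar A+(\vartheta/Q)I\succeq0$.

*The vector.* Since $\langle\Sigma_0,A'\rangle\ge\vartheta$, some $v\in\{a,a',e_1,\dots,e_d\}$ has $v^\top A'v\ge\vartheta/3$. Return $w_0=A'v/(v^\top A'v)$. We have $\langle w_0,v\rangle=1$ and $\|v\|\le1$, so $\|w_0\|_*\ge1$. Cauchy–Schwarz for the form $A'$ gives

$$\langle w_0,q\rangle^2\le\frac{q^\top A'q}{v^\top A'v}\le\frac3\vartheta\,q^\top\bar Aq+\frac3Q|q|^2.$$

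Now (12), $\vartheta\ge1/2$ and $|q|^2\le d\|q\|^2$ imply (11). $\square$

### B.2 Proof of Lemma 2

**The first pair.** Let $(x,y,\rho_0)$ be the failed test, where $\rho_0\in\{r,Kr\}$. Since $\rho\le\rho_0$, either type of failure gives $\gamma\rho>\rho_0$. Therefore $\gamma>1$, $\gamma\rho>r$ and $\gamma\rho^2>r^2/\gamma$.

Let $y_0$ be the start of the epoch. Assumptions 1 and 2, applied to a unit step from $y_0$ against the gradient, give $\|\nabla f_i(y_0)\|_2\le2G+L/2$. Also $P^{-3}\le r^2\le P$ and $\|x-y_0\|_2\le Kr\sqrt{2/\lambda}\le P^C$. Thus $\|\nabla f_i(x)\|_2$ and $|f_i(x)-f_i(y_0)|$ are at most $P^C$. Assumption 2 at $y_0$ now gives

$$f_i(z)-f_i(x)-\langle\nabla f_i(x),z-x\rangle\ge-P^C(1+\|z-x\|).$$

Together with the lower bounds on $\gamma\rho$ and $\gamma\rho^2$, this proves (3) with some $\Gamma_0=P^C$.

**Restarts.** Run Lemma 5 with $\Gamma=\Gamma_0P^{18}$. If it finds a steep point $z$, put $c=c(z)$ and start again with the pair $(x+\rho c,\,x+\rho z)$. We check that this $\Gamma$ remains valid.

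Let $\rho'=\|z-c\|$, which is positive because $c$ is not steep. Write the new level as $\gamma\gamma'$. Steepness gives $\gamma'\rho'^2>Q(\rho'^2+t_0)$. Hence $\gamma'>Q$ and $\gamma'\rho'^2\ge Qt_0(1\vee\rho')$. The new normalized function is

$$q\mapsto\frac{u(c+\rho'q)-T_c(c+\rho'q)}{\gamma'\rho'^2}.$$

If $u$ satisfies (3) with a constant $\Gamma'\ge2$, the numerator is at least $-3\Gamma'(1\vee\rho')(1+\|q\|)$. The constant in (3) therefore grows by a factor of at most $3/(Qt_0)\le Q^6$.

After $j$ restarts the level exceeds $Q^j$, so $Q^j\le P^3$. Thus (3) always holds with $\Gamma_0P^{18}$, and there are at most $1+3\ell$ attempts. They use $O(Q^{19})$ calls in total. The conclusion of Lemma 5 holds in all of them except with probability $4(1+3\ell)e^{-p}\le P^{-4}/\log M$.

**The output.** Let $w=2w_0/\|w_0\|_*$, where $w_0$ comes from the last attempt. Suppose the conclusion of Lemma 5 holds, and let $\theta$ be as in (ii). By (11) and $Q\ge72dD$,

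$$\langle w,q\rangle^2\le\Big(4C\ell+\frac{36dD\Theta}{Q}\Big)\|q\|_\theta^2\le\Theta\|q\|_\theta^2,$$

provided $c_1\ge8C$. This fixes $c_1$. The bound applies in particular to $\theta_0$.

It remains to enforce (i) on the exceptional event. If $w$ is undefined or $\|w\|_{\theta_0,*}^2>\Theta$, return the following default instead. A violation occurred, so the working norm does not dominate $\|\cdot\|_{\theta_0}$. By duality there is $z$ with $\|z\|_*>\|z\|_{\theta_0,*}$. Then $w=2z/\|z\|_*$ satisfies (i). The default is used only on the exceptional event, so (ii) holds as well. $\square$

## C Convergence in the Nonconvex Nonsmooth Problem

### C.1 Auxiliary Lemmas

**Lemma 6.** An epoch uses $O(n)$ calls. Conditionally on the past, it returns Nothing with probability at most $1/2$.

**Proof.** Mini-batches are drawn only when $K\ge2$. In that case $K\le2\sqrt n/\tau$, so $bK=O(n)$. The remaining work costs $O(n+K^2)=O(n)$ calls.

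For the indices $k$ at which $v_k$ is defined, put

$$\bar v_{ik}=\nabla f_i(y_0)+\sum_{j<k}\delta_{ij},\qquad\bar v_k=\frac1n\sum_i\bar v_{ik}.$$

Stopped at the end of the epoch, $v_k-\bar v_k$ is a martingale. It is a sum of at most $Kb$ martingale differences, one for each draw, and each has dual norm at most $2r/b$. By $\tau$-regularity and Doob's inequality,

$$\Pr\big(\max_k\|v_k-\bar v_k\|_*>r\big)\le4\tau^2K/b\le1/4.$$

Let $\mathcal V$ be the set of components that fail the test $(y_k,y_{k+1},r)$ at some step. Given the path, if $|\mathcal V|>n/K$, the $4K$ fresh indices all miss $\mathcal V$ with probability at most $e^{-4}$.

Since $1/4+e^{-4}<1/2$, it suffices to prove the following claim. If no violation is returned, $|\mathcal V|\le n/K$, and $\max_k\|v_k-\bar v_k\|_*\le r$, then the outcome is Candidate or Descent.

For $i\notin\mathcal V$ we have $\bar v_{ik}=\nabla f_i(y_k)$. For every $i$ we have $\|\bar v_{ik}-\nabla f_i(y_0)\|_*\le Kr$, and $i$ passes $(y_0,y,Kr)$. At each step, optimality of $\hat y$ gives $g_h\in\partial h(\hat y)$ with

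$$\|v_k+g_h\|_*=5\|\hat y-y_k\|,\qquad\langle v_k+g_h,\hat y-y_k\rangle=-5\|\hat y-y_k\|^2.\tag{13}$$

*The epoch is short, with $y=y_{k+1}$.* The quantity $\|\nabla f_i(y)-\bar v_{ik}\|_*$ is at most $r$ for $i\notin\mathcal V$, and at most $2Kr$ for $i\in\mathcal V$. Hence $\|\nabla f(y)-\bar v_k\|_*\le3r$. With (13), $\|g\|_*\le3r+r+5r=9r$. The outcome is Candidate.

*The epoch is not short.* Let $s_k=y_{k+1}-y_k$. By (13) and convexity of $h$,

$$\langle v_k,s_k\rangle+h(y_{k+1})-h(y_k)\le-5r\|\hat y-y_k\|\le-5r^2.$$

The quantity $f_i(y)-f_i(y_0)-\sum_k\langle\bar v_{ik},s_k\rangle$ is at most $Kr^2$ for $i\notin\mathcal V$, by the step tests. It is at most $2K^2r^2$ for $i\in\mathcal V$, by the test $(y_0,y,Kr)$. Averaging over $i$ and replacing $\bar v_k$ by $v_k$ gives

$$f(y)-f(y_0)\le\sum_k\langle v_k,s_k\rangle+4Kr^2.$$

Thus $F(y)\le F(y_0)-Kr^2$, and the outcome is Descent. $\square$

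Call $\theta$ *alive* while $\omega_\theta>0$.

**Lemma 7.** The following statements hold in every run of Algorithm 2.

- **(a)** The norm $\theta_0$ stays alive, and every alive $\theta$ satisfies $\|\cdot\|^2\le D\Theta\|\cdot\|_\theta^2$.
- **(b)** There are at most $2N$ violations.
- **(c)** If $\theta$ is alive at the end, the recorded subgradients satisfy $\frac1N\sum_{j=1}^N\|g_j\|_{\theta,*}^2\le\epsilon/2$.

**Proof.** We prove (a) by induction over the epochs. By the induction hypothesis, Lemma 2 applies at all earlier violations, and part (i) keeps $\theta_0$ alive.

Let $E$ be the number of updates of $H$ so far. Each one at least doubles $\det H$ and adds at most $\Theta L$ to $\operatorname{tr}H$. By the arithmetic–geometric mean inequality,

$$2^E\le\Big(1+\frac{E\Theta L}{d\lambda}\Big)^d\le P^{3d}(1+E/d)^d.$$

Since $\log(1+s)\le\log4+s/4$, we get $(\log2-\frac14)E\le4d\ell$. Hence $E\le10d\ell$.

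An alive $\theta$ has $\|w\|_{\theta,*}^2\le\Theta$ for every $w$ added to $H$. So

$$\|q\|^2\le q^\top Hq\le(1+E\Theta)\|q\|_\theta^2\le D\Theta\|q\|_\theta^2.$$

This proves (a). By duality, every alive $\theta$ also satisfies

$$\|z\|_{\theta,*}^2\le D\Theta\,z^\top H^{-1}z.\tag{14}$$

We now follow the total weight $\Omega=\sum_\theta\omega_\theta$, which starts at $M$.

At a candidate, $\|g\|_*^2\le81r^2=\epsilon/(6\Theta)$. Put $\eta_\theta=6\|g\|_{\theta,*}^2/(D\epsilon)$. By (14), $\eta_\theta\le1$ for alive $\theta$. By (1), $\sum_\theta\pi_\theta\eta_\theta\le1/D$. So $\Omega$ grows by a factor of at most $e^{1/D}$.

At a violation with $w^\top H^{-1}w<1$, equation (1) and $\|w\|_*=2$ give $\sum_\theta\pi_\theta\|w\|_{\theta,*}^2\ge3\Theta$. By (14), each alive norm has $\|w\|_{\theta,*}^2\le D\Theta$. The removed norms therefore have total $\pi$-weight at least $2/D$.

After $E'$ violations of this kind,

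$$1\le\omega_{\theta_0}\le\Omega\le M\,e^{(N-2E')/D}\le e^{2(N-E')/D}.$$

So $E'\le N$. Since also $E\le D\le N$, part (b) follows.

Finally, let $\theta$ be alive at the end. Using $1+\eta\ge2^\eta$ on $[0,1]$,

$$\frac{6\log2}{D\epsilon}\sum_{j=1}^N\|g_j\|_{\theta,*}^2\le\log\omega_\theta\le\frac{2N}D.$$

This gives (c), because $3\log2>2$. $\square$

### C.2 Main Proof

**Proof of Theorem 1.** The point $x$ changes only at a Descent outcome, so $F(x)\le F(x_1)$ throughout. There are at most $\Delta_F/(Kr^2)$ descents, $N$ candidates and $2N$ violations. By Lemma 6, the expected number of epochs is at most $2(\Delta_F/(Kr^2)+3N)$. Including the cost of Lemma 2, the expected number of calls is

$$O\Big(\frac nK\cdot\frac{\Delta_F}{r^2}+N(n+Q^{19})\Big).$$

Since $n/K\le n\wedge\tau\sqrt n$, $r^{-2}=O(\ell/\epsilon)$ and $N=O(d\ell\log M)$, this is the stated bound.

Let $\mathcal E$ be the event that Lemma 2(ii) holds at every violation. Since $2N\le P^2\log M$, we have $\Pr(\mathcal E^c)\le P^{-2}\le\lambda/L$.

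Fix an admissible $\theta$. On $\mathcal E$, Lemmas 2(ii) and 7(a) show that $\theta$ is never removed. Lemma 7(c) then bounds $\frac1N\sum_j\|g_j\|_{\theta,*}^2$ by $\epsilon/2$. On $\mathcal E^c$, we use $\|\cdot\|_{\theta,*}^2\le(L/\lambda)\|\cdot\|_{\theta_0,*}^2$ and apply Lemma 7(c) to $\theta_0$. Each $g_j$ lies in $\nabla f+\partial h$ at its recorded point, so

$$\mathbb E\,S_\theta(\hat x)\le\frac\epsilon2+\Pr(\mathcal E^c)\,\frac L\lambda\cdot\frac\epsilon2\le\epsilon.\qquad\square$$

**Proof of Corollary 1.** Split the family into finitely many classes, so that two norms in one class differ by at most $\sqrt\lambda/2$ on the Euclidean unit sphere. Choose a representative $\theta'$ of each class. Let $\mathcal N$ consist of $\theta_0$ and the norms $2\|\cdot\|_{\theta'}$.

A norm $\theta$ in the class of $\theta'$ satisfies $\|\cdot\|_\theta\le2\|\cdot\|_{\theta'}\le4\|\cdot\|_\theta$. If $\theta$ is admissible, then so is $2\|\cdot\|_{\theta'}$, and $S_\theta$ is at most $16$ times the stationarity in that norm. It therefore suffices to apply Theorem 1 with accuracy $\epsilon/16$ and to count the classes.

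For (a), John's theorem lets us assume $\|x\|_2\le\|x\|_\circ\le\sqrt d\|x\|_2$, by absorbing a fixed matrix into $A$. The entries of $A$ are then at most $\sqrt L$ in absolute value. Rounding them to a grid of width $\sqrt\lambda/(2d^{3/2})$ defines suitable classes. Hence $\log M=O(d^2\log(2d\chi))$.

For (b), take a $1/(8\sqrt\chi)$-net of the unit sphere with at most $(24\sqrt\chi)^d$ points. Round the values of each norm on this net to a grid of width $\sqrt\lambda/4$. The norms are $\sqrt L$-Lipschitz, so this defines suitable classes. Hence $\log M\le(C\chi)^d$.

In both cases $\log\log M=O(d\log(2\chi))$. Omitting this term from $P$ changes $\ell$ by at most a constant factor, and $Q=O(d^2\ell)$. $\square$

## D Convergence under the P-L Condition

**Proof of Theorem 2.** The values $F(x^{(j)})$ do not increase, so Assumption 2 holds in every stage with the same $G$. Theorem 1 and Definition 2 give

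$$\mathbb EF(x^{(j)})-F^*\le\kappa\epsilon_j\qquad(j\ge1).$$

The same inequality holds for $j=0$ with $\epsilon_0=\bar\Delta$, because $\kappa\ge1$. At $j=s$ the right side is at most $\epsilon$.

Conditionally on $x^{(j-1)}$, the cost bound of Theorem 1 is affine in the actual gap $F(x^{(j-1)})-F^*$. The algorithm does not need to know this gap. The expected cost of stage $j$ is therefore

$$O\Big((n\wedge\tau\sqrt n)\,\ell\,\frac{\kappa\epsilon_{j-1}}{\epsilon_j}+R\Big)=O\big((n\wedge\tau\sqrt n)\,\kappa\ell+R\big).$$

For $j\le s$ we have $\epsilon/(2\kappa)\le\epsilon_j\le\bar\Delta$, so the stated $\ell$ and $R$ bound those of every stage up to constants. Summing over the $s$ stages proves the theorem. For the infinite families, use Corollary 1 in place of Theorem 1. $\square$
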